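# Learning generalized Nash equilibria in monotone games with drifting clocks: A filter bank approach and lower bounds for linear rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium learning when each agent runs its dynamics on its own clock, and the clock rates vary arbitrarily within a known ratio $\rho>1$. First, we show that no common linear time-invariant rule of finite order converges in all strongly monotone games with unit Lipschitz constant, however small the drift. For condition number $\kappa$, such a rule needs $\Omega(\log\kappa)$ states and, at normalized speed, has time constant $\Omega(\kappa^{1+(\ln\rho)/8})$. Second, we give a bank of $O(\log\kappa)$ filters with time constant $O(\kappa^{p})$, where $p=1+\min\{8(\rho-1),C_0\ln^2(2\rho)\}$ and $C_0$ is an absolute constant. Third, in merely monotone Lipschitz games with compact action sets and convex coupling constraints, the infinite bank converges to the set of variational generalized Nash equilibria. Its root-mean-square residual is $O(t^{-1/p})$ and its pointwise residual is $O(t^{-1/(2p)})$. Finally, for smooth costs and Lipschitz clock rates, an extremum seeking variant reaches any prescribed accuracy from measured cost and constraint values.

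## 1 Introduction

Payoff-based learning allows self-interested agents to reach a generalized Nash equilibrium (GNE) without a model of the game and without exchanging messages. The usual analysis nevertheless assumes that they share time: all agents obey differential equations in the same variable $t$, or count the same iterations. Agents that do not communicate have no direct way to enforce this. Their oscillators drift, their processors slow down, and they may retune their gains.

In a potential game, gradient play decreases the potential at any positive speeds. In a monotone game the dynamics can rotate, and varying speeds can feed energy into the rotation. We ask whether monotone games can still be learned, and at what cost.

*Literature review:* Merely monotone games can be solved by the golden ratio algorithm [2], by the related continuous-time heavy anchor dynamics [3], and by accelerated optimistic play, whose residual is $O(1/t)$ [4]. Payoff-based schemes appear in [5] and, with coupling constraints, in the work of Krilašević and Grammatico [1]. All of them use a common time.

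Asynchronous algorithms are known under max-norm contractivity [6], under random activation with fixed probabilities [7], and under delayed feedback in zero-sum polymatrix games [8]. Harmonic step sizes can neutralize unequal update rates [9], but they slow the dynamics to a logarithmic time scale. To our knowledge, no polynomial rate was known for monotone games under arbitrary bounded clock drift. On the negative side, every linear higher-order gradient play is unstable in some rescaled anti-coordination game [10]. Our counterexamples are strongly monotone.

*Contribution:* Our main results are the following.

- We prove that any drift forces a linear time-invariant rule to use $\Omega(\log\kappa)$ states and raises the exponent of its convergence time (Theorem 1). With a common clock, one state and time $\kappa$ suffice.
- We design a filter bank that tolerates any known drift ratio. It converges at a polynomial, dimension-free rate in merely monotone games (Theorem 2). In strongly monotone games it matches the memory bound up to factors depending on $\rho$ (Theorem 3). The optimal time exponent of linear rules is therefore $1+\Theta(\rho-1)$ for $\rho\le2$, and it grows between $\ln\rho$ and $\ln^2\rho$ for large $\rho$.
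- We give a zeroth-order variant in which the dithers also run on the drifting clocks (Theorem 4).

*Comparison with [1]:* The primal dynamics of [1] anchor each action to one low-pass filter. Their gains are constant, except for dual gains that can only increase up to a cap. Theorem 1 shows that a restriction on gain variation is necessary there, and that adding a fixed number of filters cannot remove it. Our algorithm allows arbitrary bounded variation. Unlike [1], it projects onto compact sets and uses a Lipschitz bound.

Several of our tools are classical. Fractional-order loops and their approximation by geometric filter banks come from [11], [12], and Volterra equations with monotone nonlinearities are studied in [13]. Our test function is a multiplier of Zames–Falb type [14], and one estimate uses the $p$-variation embeddings of [15]. Rate bounds are derived from stability margins in [16]. The new ingredients are Lemmas 1 and 2, which convert clock drift into phase margin in both directions.

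*Notation:* $\|\cdot\|$ is the Euclidean norm. $\operatorname{proj}_X$ and $\mathrm N_X$ are the projection onto a closed convex set $X$ and its normal cone. For signals on $\mathbb R$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product, and $\hat f$ is the unitary Fourier transform. The operator $|\partial|$ multiplies $\hat f(\omega)$ by $|\omega|$. For $f,g\in H^1$,

$$\langle f,|\partial|g\rangle=\frac1{2\pi}\iint\frac{(f(t)-f(s))^\top(g(t)-g(s))}{(t-s)^2}\,dt\,ds,\qquad \||\partial|g\|_2=\|\dot g\|_2. \tag{1}$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\rho$.

## 2 Generalized Nash equilibrium problem with local clocks

Agent $i\in\{1,\dots,N\}$ chooses $u_i\in\Omega_i\subset\mathbb R^{m_i}$ to minimize $J_i(u_i,u_{-i})$, subject to $q\ge0$ coupling constraints $g(u)\le0$. Let $\Omega=\prod_i\Omega_i\subset\mathbb R^m$, and let $F=\operatorname{col}(\nabla_{u_i}J_i)$ be the pseudogradient.

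**Standing Assumption 1 (Regularity).** Each $\Omega_i$ is compact and convex. Each $J_i$ is convex and differentiable in $u_i$, and $F$ is Lipschitz on $\Omega$. Each $g_j$ is convex with Lipschitz gradient, and $g(u^\circ)<0$ for some $u^\circ\in\Omega$.

**Standing Assumption 2 (Monotonicity).** For all $u,v\in\Omega$, $(u-v)^\top(F(u)-F(v))\ge0$.

The variational GNEs are the primal parts of the KKT points [17]. Define

$$x=\operatorname{col}(u,\lambda),\qquad \Phi(x)=\operatorname{col}\big(F(u)+\nabla g(u)^\top\lambda,\,-g(u)\big),\qquad X=\Omega\times[0,\Lambda]^q,$$

where $\Lambda>\max_{u\in\Omega}F(u)^\top(u^\circ-u)/\min_j(-g_j(u^\circ))$.

At a KKT point, and at a zero of $\Phi+\mathrm N_X$, we have $\lambda^\top g(u)\ge0$. Convexity then gives $-\lambda^\top g(u^\circ)\le F(u)^\top(u^\circ-u)$, so the cap $\Lambda$ is not reached. Hence the nonempty compact set $\mathcal A$ of zeros of $\Phi+\mathrm N_X$ is the set of KKT points. The map $\Phi$ is monotone on $X$. Let $L>0$ be a Lipschitz constant of $\Phi$ on $X$, and let $\Delta=\operatorname{diam}X$.

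If $q>0$, a coordinator with index $0$ updates $\lambda$. Every participant has a local time $\tau_i(t)$.

**Definition 1 (Admissible clocks).** Fix $\eta\in(0,1)$ and let $\rho=(1+\eta)/(1-\eta)$. The clocks are admissible if they are absolutely continuous and their rates $r_i=\dot\tau_i$ lie in $[1-\eta,1+\eta]$.

The agents know $\rho$ but not the rates. An equation $d\xi/d\tau_i=f$ in local time reads $\dot\xi=r_i(t)f$, so a clock rate is also a time-varying gain. Let $D(t)$ be the diagonal matrix that assigns to each coordinate of $x$ the rate of its owner. We measure accuracy by

$$\operatorname{res}(x)=\|x-\operatorname{proj}_X(x-\gamma\Phi(x))\|,\qquad \gamma=\frac1{2\rho L},$$

which vanishes exactly on $\mathcal A$.

## 3 Full-information generalized Nash equilibrium seeking

In this section, each agent observes the current value of its own block of $\Phi$.

### 3.1 Limits of linear rules

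The obstruction already appears without constraints. Let $\mathcal G_\kappa$ be the class of games on $\mathbb R^N$, for any $N$, with scalar actions and a pseudogradient that is $1$-Lipschitz and $(1/\kappa)$-strongly monotone. Every such map $F$ is a pseudogradient: take $J_i(u)=\int_0^{u_i}F_i(s,u_{-i})\,ds$.

**Definition 2 (Linear rule).** A linear rule of order $n$ is a real system

$$\frac{d\xi_i}{d\tau_i}=\mathsf A\xi_i-\mathsf By_i,\qquad u_i=\mathsf C\xi_i,\qquad y_i=F_i(u),\qquad \xi_i\in\mathbb R^n, \tag{2}$$

used by all agents. Let $G(s)=\mathsf C(sI-\mathsf A)^{-1}\mathsf B$.

- The rule *solves* $\mathcal G_\kappa$ if $u(t)$ tends to the equilibrium $u^*$ for every game in $\mathcal G_\kappa$, all admissible clocks and all initial states.
- It has *rate* $\beta\in(0,1]$ if every such solution satisfies $\|u(t)-u^*\|=O(e^{-\beta t})$.
- It is *normalized* if $|G(1)|\le1$.

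The rule may depend on $\kappa$ and $\rho$. Normalization fixes the unit of time, since otherwise any rule could simply be run faster. Gradient play, $G(s)=1/s$, is normalized and has rate $1/\kappa$ on a common clock. The heavy anchor dynamics and the unconstrained dynamics of [1] with a common gain are linear rules of order two.

On a common clock, the rule oscillates in a linear game with eigenvalue $\zeta$ if $G(\mathrm i\omega)=-1/\zeta$. The next lemma shows that drift transfers this oscillation to games that are close to linear games with a different eigenvalue $\zeta'$.

**Lemma 1.** Let $G(\mathrm i\omega)=-1/\zeta$ with $\omega>0$. Let $\operatorname{Re}\zeta'>0$ and $\operatorname{Im}\zeta\cdot\operatorname{Im}\zeta'>0$, and suppose that

$$\frac{\pi^2k}{1-k^2}\le\ln\rho,\qquad\text{where } k=\frac{|\zeta-\zeta'|}{|\zeta-\overline{\zeta'}|}<1. \tag{3}$$

Then, for every small $\varepsilon>0$, there exist a game whose pseudogradient vanishes at $0$, is $(|\zeta'|+\varepsilon)$-Lipschitz and is $(\operatorname{Re}\zeta'-\varepsilon)$-strongly monotone, and admissible clocks with smooth periodic rates, for which (2) has a solution with $u$ periodic and nonconstant.

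*Proof.* See Appendix A. ∎

**Theorem 1.** Let $\rho>1$ and $p_-=1+\frac18\ln\rho$. For all $\kappa\ge C$, every linear rule that solves $\mathcal G_\kappa$ has order

$$n\ge c\ln\kappa.$$

If the rule is normalized and has rate $\beta$, then

$$\beta\le C\kappa^{-p_-}.$$

Both bounds remain true if only smooth periodic rates are allowed. In particular, no linear rule solves $\mathcal G_\kappa$ for all $\kappa$.

*Proof.* See Appendix B. ∎

### 3.2 Filter bank algorithm

By Lemma 1, the phase lag of $G$ must stay below $90^\circ$ by a fixed margin over the whole range of relevant gains. A fractional integrator $s^{-\alpha}$ with $\alpha<1$ has this property. We imitate it by anchoring the action to a mixture of moving averages:

$$\begin{aligned}\dot x&=D(t)\big(-x+\operatorname{proj}_X(\bar z-\gamma\Phi(x))\big),\qquad \bar z=\sum_{k=0}^Kw_kz^k,\\ \dot z^k&=\sigma2^{-k}D(t)(x-z^k),\qquad 0\le k\le K.\end{aligned} \tag{4}$$

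Here $K\in\mathbb N\cup\{\infty\}$ and $w_k=(1-2^{-\alpha})2^{-\alpha k}$ for $k<K$. If $K$ is finite, $w_K=2^{-\alpha K}$. The weights sum to one. We set

$$\alpha=\frac1{p_+},\qquad p_+=1+\min\{8(\rho-1),\,C_0\ln^2(2\rho)\}, \tag{5}$$

with an absolute constant $C_0$ fixed in Appendix C.

In local time, each agent runs a time-invariant system driven by its own block of $\Phi$. The right-hand side of (4) is Lipschitz in the norm $\max\{\|x\|,\sup_k\|z^k\|\}$, and each block moves toward a point of its convex set. Solutions that start in $X$ therefore exist, are unique and remain in $X$.

The proof pairs the dynamics with $|\partial|x$. By (1), monotonicity gives the game term a favorable sign, whatever the clocks do. It remains to show that the filters dissipate.

**Lemma 2.** Let $n\ge0$ be an integer and let the clocks be admissible on $\mathbb R$. Put $M(\omega)=2^{-\alpha j}$, where $j$ is the least integer in $[0,n]$ with $2^{-j}\le|\omega|$, and $j=n$ if there is none. For $f\in H^1$, let $E_kf$ be the $L^2$ solution $e$ of $\dot e+2^{-k}De=\dot f$. Then

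$$\Big\langle 2^{-\alpha n}f+\sum_{k<n}(1-2^{-\alpha})2^{-\alpha k}E_kf,\ |\partial|f\Big\rangle\ \ge\ \frac14\,\mathcal E(f),\qquad \mathcal E(f):=\int|\omega|M(\omega)\|\hat f(\omega)\|^2d\omega.$$

*Proof.* See Appendix C. ∎

**Theorem 2.** Let the Standing Assumptions hold. There is $\sigma\in(0,1]$, depending only on $\rho$, such that for every $K$, all admissible clocks, all initial states in $X$ and all $t>0$, the solution of (4) satisfies

$$\Big(\frac1t\int_t^{2t}\operatorname{res}(x(s))^2ds\Big)^{1/2}\le C\Delta\big(t^{-\alpha}+2^{-\alpha K}\big),$$

$$\operatorname{res}(x(t))\le C\Delta\big(t^{-\alpha/2}+2^{-\alpha K/2}\big).$$

For $K=\infty$, the distance from $x(t)$ to $\mathcal A$ tends to zero, uniformly in the clocks and the initial states.

**Theorem 3.** In the setting of Theorem 2, let $q=0$ and let $F$ be $(L/\kappa)$-strongly monotone. With $K=\lceil p_+\log_2(C\kappa)\rceil$,

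$$\|u(t)-u^*\|\le2\Delta\exp(-c\,\kappa^{-p_+}t).$$

If instead $\Omega=\mathbb R^m$ and the conditions on $F$ hold globally, the same bound holds with $\Delta$ replaced by a constant that depends on $\rho$, $\kappa$ and the initial distance to $u^*$.

*Proofs.* See Appendix D. ∎

On $\mathcal G_\kappa$, the dynamics (4) are a normalized linear rule of order $K+2$. Theorems 1 and 3 together give the cost of drift.

**Corollary 1.** Fix $\rho>1$. The least order of a linear rule that solves $\mathcal G_\kappa$ is $\Theta(\log\kappa)$. Let $p^*(\rho)$ be the infimum of the exponents $p$ such that, for all large $\kappa$, some normalized linear rule has rate $\kappa^{-p}$ on $\mathcal G_\kappa$. Then

$$1+\tfrac18\ln\rho\ \le\ p^*(\rho)\ \le\ 1+\min\{8(\rho-1),\,C_0\ln^2(2\rho)\}.$$

**Remark 1.** The proofs of Theorems 2 and 3 work along each trajectory and treat each filter separately. The rates may therefore depend on the state, and an agent's action and filters may have different rates. This covers any gain adaptation that keeps the gains in $[1-\eta,1+\eta]$, with no dwell time and no limit on the number of switches.

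## 4 Zeroth-order generalized Nash equilibrium seeking

Now agent $i$ measures only its own cost. The coordinator measures $g$ and broadcasts the scalar $\lambda^\top g$. Choose frequencies $f_1,\dots,f_m>0$ with $f_{l+1}>\rho f_l$, so that drift cannot make two of them coincide. For each coordinate $l$ that it owns, agent $i$ plays $\tilde u_l$ and updates an estimate $\phi_l$:

$$\begin{aligned}\tilde u_l&=u_l+a\sin(\bar\omega f_l\tau_i),\\ \dot\phi_l&=\nu r_i\Big(-\phi_l+\frac2a\big(J_i(\tilde u)+\lambda^\top g(\tilde u)\big)\sin(\bar\omega f_l\tau_i)\Big).\end{aligned} \tag{6}$$

In (4), $\Phi(x)$ is replaced by $\operatorname{col}(\phi,-g(\tilde u))$.

**Theorem 4.** Let the Standing Assumptions hold, and let the $J_i$ and $g$ have Lipschitz gradients on a neighborhood of $\Omega$. Fix a bound on $\|\phi(0)\|$ and a Lipschitz constant for the admissible rates $r_i$. Let $\varepsilon\in(0,1)$, and let $K$ be finite with $2^K\ge C\varepsilon^{-2p_+}$. There is $\delta>0$ such that, whenever $a+1/\nu+\nu/(a\bar\omega)\le\delta$, every solution with $x(0),z^k(0)\in X$ satisfies

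$$\operatorname{res}(x(t))\le\varepsilon\Delta\qquad\text{for all }t\ge C\varepsilon^{-2p_+}.$$

*Proof.* See Appendix E. ∎

## 5 Illustrative example

Take $J_1=-J_2=u_1u_2$. Up to a translation, this is the two-player game of [1] without its constraints. On local clocks, the dynamics of [1] with gain $\gamma_0$ are

$$\dot u=D(-u+z-\gamma_0F(u)),\qquad \dot z=D(u-z).$$

With $s=(u+z)/2$ and $d=u-z$, they become

$$\dot s=-\tfrac{\gamma_0}2DF(s+d/2),\qquad \dot d=-D\big(2d+\gamma_0F(s+d/2)\big).$$

Let $(r_1,r_2)$ alternate between $(1-\eta,1+\eta)$ and $(1+\eta,1-\eta)$ on intervals of length $\pi/(\gamma_0\sqrt{1-\eta^2})$. On each interval, the reduced system $\dot s=-\frac{\gamma_0}2DF(s)$ conserves $r_2s_1^2+r_1s_2^2$ and makes a quarter turn. Over one period it maps

$$(1,0)\mapsto(0,\sqrt\rho)\mapsto(-\rho,0).$$

After a boundary layer, $d=O(\gamma_0)$. As $\gamma_0\to0$, the full monodromy matrix thus converges to a matrix with eigenvalue $-\rho$. The equilibrium is therefore exponentially unstable for all small $\gamma_0$, or equivalently for any fixed gain once the costs are scaled down enough.

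For comparison, take $\eta=10^{-3}$. Then $p_+<1.017$, and by Theorem 2 the infinite bank has root-mean-square residual $O(t^{-0.98})$ in this game, on any compact action intervals.

## 6 Conclusion

Monotone games can be learned at a polynomial rate under any known bound on clock drift. For linear time-invariant rules, drift requires logarithmic memory and increases the exponent of the convergence time, by an amount that we have determined up to constant factors when $\rho\le2$.

The lower bounds do not cover nonlinear, time-varying or agent-dependent rules. The gap between $\ln\rho$ and $\ln^2\rho$ for large drift remains open, as does the best exponent for the pointwise residual.

## References

[1] S. Krilašević and S. Grammatico. Learning generalized Nash equilibria in monotone games: A hybrid adaptive extremum seeking control approach. arXiv:2109.15113, 2021.

[2] Y. Malitsky. Golden ratio algorithms for variational inequalities. *Math. Program.*, 184, 2020.

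[3] D. Gadjov and L. Pavel. On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information. arXiv:2104.11096, 2021.

[4] Y. Cai and W. Zheng. Doubly optimal no-regret learning in monotone games. arXiv:2301.13120, 2023.

[5] T. Tatarenko and M. Kamgarpour. Bandit learning in convex non-strictly monotone games. arXiv:2009.04258, 2020.

[6] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[7] P. Yi and L. Pavel. Asynchronous distributed algorithms for seeking generalized Nash equilibria under full and partial-decision information. *IEEE Trans. Cybern.*, 50, 2020.

[8] R. Ao, S. Cen and Y. Chi. Asynchronous gradient play in zero-sum multi-agent games. arXiv:2211.08980, 2022.

[9] V. S. Borkar. Asynchronous stochastic approximations. *SIAM J. Control Optim.*, 36, 1998.

[10] S. A. Toonsi and J. S. Shamma. Higher-order uncoupled dynamics do not lead to Nash equilibrium – except when they do. arXiv:2304.04282, 2023.

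[11] H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[12] A. Oustaloup, F. Levron, B. Mathieu and F. M. Nanot. Frequency-band complex noninteger differentiator: Characterization and synthesis. *IEEE Trans. Circuits Syst. I*, 47, 2000.

[13] G. Gripenberg. Volterra integro-differential equations with accretive nonlinearity. *J. Differential Equations*, 60, 1985.

[14] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6, 1968.

[15] J. Bergh and J. Peetre. On the spaces $V_p$ $(0<p\le\infty)$. *Boll. Un. Mat. Ital.*, 10, 1974.

[16] V. Ugrinovskii, I. R. Petersen and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 155, 2023.

[17] F. Facchinei and C. Kanzow. Generalized Nash equilibrium problems. *Ann. Oper. Res.*, 175, 2010.

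[18] G. Szegő. Conformal mapping of the interior of an ellipse onto a circle. *Amer. Math. Monthly*, 57, 1950.

[19] *NIST Digital Library of Mathematical Functions*, §§20.5, 22.2 and 22.11.

## A Proof of Lemma 1

Every input-output trajectory of a minimal realization of $G$ is also a trajectory of (2). Hence

$$(u,y)=\big(\cos\theta,\ \operatorname{Re}(\zeta e^{\mathrm i\theta})\big),\qquad \theta=\omega\tau+\theta_0, \tag{A.1}$$

is a trajectory in local time. A clock changes only the speed at which this curve is traversed. We choose the speed by a conformal map.

*Step 1: The parametrization.* Define

$$w(\theta)=\frac{(\zeta-\overline{\zeta'})e^{\mathrm i\theta}+(\bar\zeta-\overline{\zeta'})e^{-\mathrm i\theta}}{\zeta'-\overline{\zeta'}}.$$

Direct calculation gives $\operatorname{Re}w=\cos\theta$ and $\operatorname{Re}(\zeta'w)=\operatorname{Re}(\zeta e^{\mathrm i\theta})$. Since $k<1$, $w$ traces a positively oriented ellipse around $0$.

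Let $\Psi(z)=\sum_{l\ge1}c_lz^l$ map the unit disc conformally onto the interior of this ellipse. It extends analytically across the circle with nonzero derivative. Thus $c_1\ne0$, the $c_l$ decay geometrically, and $\Psi(e^{\mathrm is})=w(\theta(s))$ for a smooth function $\theta$ with $\theta'>0$.

*Step 2: The required drift.* The conformal map of an ellipse is classical [18]; we compute the part we need. After scaling, rotating and shifting $\theta$, we may take $w=e^{\mathrm i\theta}+ke^{-\mathrm i\theta}$ in this step. Then $e^{\mathrm il\theta}+k^le^{-\mathrm il\theta}$ is a polynomial in $w$. Its value at $w=0$ is $2(-k)^{l/2}$ for even $l$ and $0$ for odd $l$. The mean value property in the variable $s$ therefore gives

$$\frac{ds}{d\theta}=1+4\sum_{j\ge1}\frac{(-k)^j}{1+k^{2j}}\cos2j\theta.$$

Up to scaling and a shift, this is the Fourier series of the Jacobi function $\operatorname{dn}$ with nome $k$. The ratio of its maximum to its minimum is $\prod_{l\text{ odd}}\big((1+k^l)/(1-k^l)\big)^4$ [19]. Using $k^j/(1-k^{2j})\le k/(j(1-k^2))$, we obtain

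$$\ln\frac{\max\theta'}{\min\theta'}=8\sum_{j\text{ odd}}\frac{k^j}{j(1-k^{2j})}\le\frac{\pi^2k}{1-k^2}\le\ln\rho.$$

*Step 3: The game.* Let $N$ be odd, and give agent $j$ the phase $\theta(bt+2\pi j/N)$ in (A.1). Its clock rate is $b\theta'/\omega$, which is admissible for a suitable $b>0$ by Step 2. Its signals are

$$u_j=\operatorname{Re}\Psi\big(e^{\mathrm i(bt+2\pi j/N)}\big),\qquad y_j=\operatorname{Re}\Big(\zeta'\,\Psi\big(e^{\mathrm i(bt+2\pi j/N)}\big)\Big).$$

Let $Q$ be the real normal matrix with eigenvalue $\zeta'$ on the vectors $(e^{2\pi\mathrm ilj/N})_j$ for $0<l<N/2$, eigenvalue $\overline{\zeta'}$ on their conjugates, and eigenvalue $\operatorname{Re}\zeta'$ on the constants. Then $\|Q\|=|\zeta'|$ and $Q+Q^\top=2\operatorname{Re}\zeta'\,I$.

The terms of $\Psi$ with $l<N/2$ satisfy $y=Qu$ exactly, and the remaining terms are $o(\sqrt N)$ in $C^1$ as $N\to\infty$. By orthogonality of the Fourier vectors, for large $N$,

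$$\|u(t)-u(t')\|\ge\tfrac12|c_1|\sqrt N\,|e^{\mathrm ibt}-e^{\mathrm ibt'}|,\qquad \|u(t)\|\ge\tfrac12|c_1|\sqrt N.$$

Hence, for large $N$, the assignments $u(t)\mapsto y(t)-Qu(t)$ and $0\mapsto0$ define an $\varepsilon$-Lipschitz map. By Kirszbraun's theorem, it extends to an $\varepsilon$-Lipschitz map $P$ on $\mathbb R^N$. The pseudogradient $F=Q+P$ has the stated constants and satisfies $F(u(t))=y(t)$. ∎

## B Proof of Theorem 1

Let the rule solve $\mathcal G_\kappa$. In the one-player game $F(u)=u-1$, from zero initial state, $u$ has Laplace transform $G/(s(1+G))$. Since $u\to1$, $G$ has a pole at $0$. Thus $Z=1/G$ satisfies $Z(0)=0$ and $Z(\infty)=\infty$.

If $\operatorname{Re}\zeta\ge1/\kappa$ and $|\zeta|\le1$, multiplication by $\zeta$ on $\mathbb C=\mathbb R^2$ is a game in $\mathcal G_\kappa$. When $Z(s)=-\zeta$, this game has the solution $e^{st}$ under unit rates. For such $\zeta$, therefore,

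$$Z(s)=-\zeta\ \Longrightarrow\ \operatorname{Re}s<0,\quad\text{and }\operatorname{Re}s\le-\beta\text{ if the rule has rate }\beta. \tag{B.1}$$

*Step 1: A phase margin.* Define $\vartheta\in(0,\pi/2)$ by $\tan\vartheta=\frac\pi{16}\ln\rho$, and put $\varphi=\pi/2-\vartheta$. For $\zeta=|\zeta|e^{\mathrm i(\pi/2+\vartheta')}$ and $\zeta'=|\zeta|e^{\mathrm i(\pi/2-\delta)}$, with $-\delta\le\vartheta'\le\vartheta$, we have

$$k=\frac{\sin((\vartheta'+\delta)/2)}{\cos((\vartheta'-\delta)/2)},$$

which increases with $\vartheta'$. At $\vartheta'=\vartheta$ and $\delta=0$, the left-hand side of (3) is $\frac{\pi^2}2\tan\vartheta=\frac{\pi^3}{32}\ln\rho<\ln\rho$. Hence (3) holds on the whole range for some small $\delta>0$ that depends only on $\rho$. Let

$$r_0=\frac6{\kappa\sin\delta},\qquad S=\{z:\ r_0\le|z|\le\tfrac12,\ |\arg z|\ge\varphi\},$$

and take $\kappa$ so large that $r_0<1/8$.

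No value $Z(\mathrm i\omega)=-\zeta$ lies in $S$. If $|\arg\zeta|\le\pi/2-\delta$, this follows from (B.1). Otherwise Lemma 1, with $\zeta'$ as above or its conjugate, would give a nonconvergent solution in a game of $\mathcal G_\kappa$.

As $z$ moves in the connected set $S$, the roots of $Z(s)=z$ can neither cross the imaginary axis nor escape to infinity. For $z=-1/2$, they lie in the open left half-plane by (B.1). Consequently,

$$Z\text{ omits }S\text{ on the closed right half-plane.} \tag{B.2}$$

*Step 2: The order.* Let $a_j$ be the nonzero finite zeros and poles of $Z$, with multiplicity. There are at most $2n$ of them. The function $b(s)=\sum_j\min\{|a_j|/s,\,s/|a_j|\}$ satisfies $\int_0^\infty b(s)\,ds/s\le4n$.

Consider $s>0$ with $R=|Z(s)|\in[2r_0,1/4]$. The disc with center $-R$ and radius $R/2$ lies in $S$. So $(R/2)/(Z+R)$ is analytic and bounded by one on the right half-plane, and Cauchy's estimate gives $|sZ'(s)/Z(s)|\le8$.

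Suppose in addition that $b(s)\le\vartheta/10$. Factor

$$Z(z)=c'z^l\prod_{|a_j|<s}(1-a_j/z)^{\pm1}\prod_{|a_j|>s}(1-z/a_j)^{\pm1},\qquad l\in\mathbb Z.$$

On $|z|=s$, the logarithm of the two products together has modulus at most $2b(s)$, and so does its derivative with respect to $\ln z$. Since $e^{4b(s)}\le2$, the modulus $|Z|$ stays in $[r_0,1/2]$ on this circle. By (B.2), $\arg Z$ changes by at most $2\varphi=\pi-2\vartheta$ along its right half. The change is also at least $|l|\pi-4b(s)$. This forces $l=0$, so $|sZ'/Z|\le2b(s)$.

In both cases $|sZ'/Z|\le80\,b(s)/\vartheta$. Along the positive axis, $|Z|$ must cross the interval $[2r_0,1/4]$. Integrating over a crossing gives $\ln(1/(8r_0))\le320\,n/\vartheta$, which proves the first bound.

*Step 3: The rate.* By (B.1), the function $1/(\kappa Z+2)$ is analytic and bounded by one on $|s|<\beta$. It equals $1/2$ at $0$. By the Schwarz lemma, its modulus at $\beta/6$ is at least $1/4$. Hence $|Z(\beta/6)|\le6/\kappa\le r_0$. Normalization gives $|Z(1)|\ge1$.

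Let $h$ be the harmonic measure of the outer arc of $S$ in the complement of $S$ on the Riemann sphere. This arc covers more than half of the circle $|z|=1/2$. Comparison with the exterior of that circle gives $h\ge1/6$ on $|z|\ge1$.

Let $p=\pi/(2\varphi)>1$, and let $h_0$ be the supremum of $h$ on $|z|=3r_0$. By the maximum principle, $h\le h_0$ on $|z|\le3r_0$. In a unit half-disc, the harmonic measure of the semicircle at a point of modulus $t$ is at most $\frac4\pi\arctan t\le\frac4\pi t$. Apply this after the maps $(2z)^p$ and $(r_0/z)^p$. On the sector $r_0<|z|<1/2$, $|\arg z|<\varphi$, we obtain

$$h(z)\le\frac4\pi\Big((2|z|)^p+h_0\,(r_0/|z|)^p\Big).$$

Setting $|z|=3r_0$ gives $h_0\le3(6r_0)^p$.

By (B.2), $h\circ Z$ is positive and harmonic on the right half-plane. Harnack's inequality between the points $\beta/6$ and $1$ yields

$$\frac16\le h(Z(1))\le\frac6\beta\,h(Z(\beta/6))\le\frac{18}\beta(6r_0)^p.$$

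Thus $\beta\le C\kappa^{-p}$. Finally, $\tan\vartheta\le\vartheta/\sin\varphi\le\pi\vartheta/(2\varphi)$, so $p-1=\vartheta/\varphi\ge\frac2\pi\tan\vartheta=\frac18\ln\rho$. ∎

## C Proof of Lemma 2

Since $D$ is diagonal, it suffices to treat one coordinate, with rate $r$. Write $\omega_k=2^{-k}$ and $w_k=(1-2^{-\alpha})\omega_k^\alpha$. Let $\tilde E_k$ be the operator $E_k$ for $r\equiv1$. Its symbol is $\mathrm i\omega/(\mathrm i\omega+\omega_k)$. With $j$ as in the definition of $M$,

$$2^{-\alpha n}+\sum_{k<n}w_k\frac{\omega^2}{\omega^2+\omega_k^2}\ \ge\ \frac12\Big(2^{-\alpha n}+\sum_{j\le k<n}w_k\Big)=\frac{M(\omega)}2.$$

For $r\equiv1$, the left-hand side of the lemma is thus at least $\mathcal E(f)/2$. Define $B_k(f,g)=\langle(E_k-\tilde E_k)f,|\partial|g\rangle$. It remains to prove

$$\sum_{k<n}w_k|B_k(f,f)|\le\tfrac14\mathcal E(f). \tag{C.1}$$

Subtracting the two filter equations gives

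$$(E_k-\tilde E_k)f=-\big(\tfrac d{dt}+\omega_k\big)^{-1}\omega_k(r-1)E_kf.$$

The operator $\omega_k(\frac d{dt}+\omega_k)^{-1}$ has norm one, and $\eta/(1-\eta)=(\rho-1)/2$. Taking norms, and then moving the inverse onto $|\partial|g$, we get

$$\|E_kf\|_2\le\frac{\|\tilde E_kf\|_2}{1-\eta},\qquad |B_k(f,g)|\le\frac{\rho-1}2\,\omega_k\|\tilde E_kf\|_2\|\tilde E_kg\|_2. \tag{C.2}$$

*Case 1: $p_+=1+8(\rho-1)$.* Splitting the sum at $k=j$ gives

$$\sum_{k<n}w_k\frac{|\omega|\omega_k}{\omega^2+\omega_k^2}\le2(1-2^{-\alpha})M(\omega)\Big(1+\sum_{l\ge1}2^{-(1-\alpha)l}\Big)\le\frac{4\alpha}{1-\alpha}M(\omega).$$

By (C.2), the sum in (C.1) is at most $2(\rho-1)\frac\alpha{1-\alpha}\mathcal E(f)=\mathcal E(f)/4$.

*Case 2: $p_+=1+C_0\ln^2(2\rho)$.* For $j\in\mathbb Z$, let $f_j$ be the part of $f$ with frequencies $2^{-j}\le|\omega|<2^{1-j}$, and let $a_j^2=\langle f_j,|\partial|f_j\rangle$. Since $\omega_k\|\tilde E_kf_j\|_2^2\le2^{1-|j-k|}a_j^2$, (C.2) gives

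$$|B_k(f_j,f_l)|\le\rho\,2^{-(|j-k|+|l-k|)/2}a_ja_l. \tag{C.3}$$

We also need a bound that does not depend on $\rho$. Let $[f]$ be the $2$-variation seminorm, defined by $[f]^2=\sup\sum_i(f(t_{i+1})-f(t_i))^2$ over increasing sequences. It is invariant under changes of time. We use three facts.

1. Since $(x-y)^2\le2\big|\,x|x|-y|y|\,\big|$ for real $x,y$, we have $[f_j]^2\le4\|f_j\|_2\|\dot f_j\|_2\le8a_j^2$.
2. In local time, $f-E_kf$ is an average of translates of $f$. Hence $[E_kf]\le2[f]$, and likewise $[\tilde E_kf]\le2[f]$.
3. For $e\in H^1$ and $h>0$, we have $\|e(\cdot+h)-e\|_2^2\le h[e]^2$. Take $h=2^l$. On band $l$, $|\exp(\mathrm ih\omega)-1|\ge2\sin\frac12$, so $|\langle e,|\partial|f_l\rangle|\le\frac32[e]\,a_l$.

Together they give $|B_k(f_j,f_l)|\le17a_ja_l$. Let $\delta=1/\log_2(2\rho)$, so that $\rho^\delta\le2$. The geometric mean of this bound and (C.3), with weights $1-\delta$ and $\delta$, yields

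$$|B_k(f_j,f_l)|\le34\cdot2^{-\delta(|j-k|+|l-k|)/2}a_ja_l.$$

Let $M_j$ be the value of $M$ on band $j$. Then $w_k\le\alpha M_j2^{\alpha|j-k|}$ for $0\le k<n$. If $\alpha\le\delta/2$, Young's convolution inequality gives

$$\sum_{k<n}w_k|B_k(f,f)|\le34\alpha\sum_k\Big(\sum_j2^{-\delta|j-k|/4}\sqrt{M_j}\,a_j\Big)^2\le34\alpha\Big(\frac{13}\delta\Big)^2\mathcal E(f).$$

For $C_0=5\cdot10^4$, we have $\alpha\le\delta/2$ and the last coefficient is at most $1/4$. ∎

## D Proofs of Theorems 2 and 3

Rescale time by $\sigma$ and put $\omega_k=2^{-k}$. Then (4) reads

$$\sigma\dot x=D\big(-x+\operatorname{proj}_X(\bar z-\gamma\Phi(x))\big),\qquad \dot z^k=\omega_kD(x-z^k).$$

Let $v(t)$ be the unique solution of $v=\operatorname{proj}_X(\bar z-\gamma\Phi(v))$, which exists because $\gamma L<1$. Then $y=\bar z-v$ belongs to $(\gamma\Phi+\mathrm N_X)(v)$. By monotonicity, the map $\bar z\mapsto v$ is nonexpansive, and it fixes every point of $\mathcal A$. Put $d=x-v$ and $e=\|x-\bar z\|+\|d\|$. Nonexpansiveness of the projection gives $\operatorname{res}(x)\le2e$.

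**Lemma 3.** Let $\sigma$ be small enough, depending only on $\rho$. Let $0\le n\le K$ be an integer and $T=2^n$. Suppose that $x$ and all $z^k$ stay within distance $R$ of a point $x^*\in\mathcal A$ on $[t_0,t_0+3T]$. Let $I=[t_0+T,t_0+2T]$. Then

- (a) $\frac1T\int_Ie^2\le CR^2T^{-2\alpha}$;
- (b) $\|x(t)-x(s)\|\le CR\,(|t-s|/T)^{\alpha/2}$ for $s,t\in I$;
- (c) $e(t_0+2T)\le CR\,T^{-\alpha/2}$.

*Proof.* Translate so that $t_0=0$ and $x^*=0$. Let $\chi$ be the piecewise linear cutoff that equals one on $I$ and vanishes outside $[0,3T]$. Set

$$f=\chi x,\qquad \mu=T^{-\alpha},\qquad \mathcal E=\mathcal E(f),\qquad \mathcal B=R^2T^{-\alpha},\qquad \mathcal S=\mathcal E+\mathcal B.$$

The constants below do not depend on $\sigma\le1$. We repeatedly use

$$\sum_{k\le n}\omega_k^{\alpha-(1+\alpha)/2}\le CT^{(1-\alpha)/2},\qquad |\omega|\,\omega_k^{1+\alpha}\le2M(\omega)(\omega^2+\omega_k^2)\quad(0\le k\le n). \tag{D.1}$$

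The second inequality holds because $M(\omega)\ge\omega_k^\alpha$ when $|\omega|\ge\omega_k$, and $M(\omega)\ge|\omega|^\alpha/2$ otherwise.

*Step 1: The filters.* For $k<n$,

$$\chi(x-z^k)=E_kf-g_k,\qquad\text{where}\quad \dot g_k+\omega_kDg_k=\dot\chi z^k,\quad g_k\in L^2.$$

The remaining filters have total weight $\mu$. Their weighted mean $z^{\mathrm s}$ satisfies $\|\dot z^{\mathrm s}\|\le4R/T$. Put $g_n=\chi z^{\mathrm s}$. Then

$$\omega_k\|g_k\|_2+\|\dot g_k\|_2\le CRT^{-1/2}\qquad(0\le k\le n),$$

$$\chi(x-\bar z)=\mu(f-g_n)+\sum_{k<n}w_k(E_kf-g_k).$$

By the Cauchy–Schwarz inequality and (D.1),

$$|\langle g_k,|\partial|f\rangle|\le C\omega_k^{-(1+\alpha)/2}RT^{-1/2}\mathcal E^{1/2}.$$

Summing over $k$ and applying Lemma 2, we obtain

$$\langle\chi(x-\bar z),|\partial|f\rangle\ge\tfrac14\mathcal E-C(\mathcal B\mathcal E)^{1/2}. \tag{D.2}$$

By (C.2) and (D.1), we also have $\|\chi(x-z^k)\|_2\le C\omega_k^{-(1+\alpha)/2}\mathcal S^{1/2}$ for $k<n$. The same bound, with $k=n$, holds for $z^{\mathrm s}$. Therefore

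$$\|\chi(x-\bar z)\|_2\le CT^{(1-\alpha)/2}\mathcal S^{1/2},\qquad \|\chi\dot{\bar z}\|_2\le C\mathcal S^{1/2}. \tag{D.3}$$

*Step 2: The fast variable.* Since $(1+\eta)\gamma L=(1-\eta)/2$ and $\|\dot v\|\le\|\dot{\bar z}\|$, almost everywhere

$$\sigma\tfrac d{dt}\|d\|\le-\tfrac{1-\eta}2\|d\|+\sigma\|\dot{\bar z}\|,\qquad \sigma\|\dot x\|\le3\|d\|.$$

Multiply the first inequality by $\chi$, and use $\|d\|\le2R$ and $R\|\dot\chi\|_2\le C\mathcal B^{1/2}$. Young's inequality and (D.3) give

$$\|\chi d\|_2\le C\sigma\mathcal S^{1/2}. \tag{D.4}$$

It follows that the derivatives of $\chi x$, $\chi v$ and $\chi\bar z$ all have $L^2$ norm at most $C\mathcal S^{1/2}$.

*Step 3: Monotonicity.* Let primes denote values at a second time. Monotonicity and expansion give

$$0\le\chi\chi'(y-y')^\top(v-v')=(\chi y-\chi'y')^\top(\chi v-\chi'v')-(\chi-\chi')(\chi y^\top v-\chi'y'^\top v').$$

Integrate this as in (1). Using $\|v\|\le R$, (D.3) and (D.4), we find

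$$\langle\chi y,|\partial|(\chi v)\rangle\ge\langle\chi y^\top v,|\partial|\chi\rangle\ge-CRT^{-1/2}\|\chi y\|_2\ge-C(\mathcal B\mathcal S)^{1/2}.$$

By symmetry of the form (1) and by Step 2,

$$\langle\chi(x-\bar z),|\partial|f\rangle=-\langle\chi y,|\partial|(\chi v)\rangle+\big\langle\chi d,|\partial|\big(\chi(x+v-\bar z)\big)\big\rangle\le C(\mathcal B\mathcal S)^{1/2}+C\sigma\mathcal S.$$

Together with (D.2), this gives $\mathcal E/4\le C(\mathcal B\mathcal S)^{1/2}+C\sigma\mathcal S$. The energy $\mathcal E$ is finite because $f\in H^1$. Choosing $\sigma$ with $C\sigma\le1/8$, we conclude that $\mathcal S\le C\mathcal B$.

*Step 4: The three estimates.* Part (a) now follows from (D.3) and (D.4).

Next, $\int|\omega|^{1+\alpha}\|\hat f\|^2\le2\mathcal E+\|\dot f\|_2^2\le C\mathcal B$. Fourier inversion and the Cauchy–Schwarz inequality give $\|f(t)-f(s)\|\le C\mathcal B^{1/2}|t-s|^{\alpha/2}$, which is (b).

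Variation of constants on $I$, together with (b), gives for every $k$

$$\|x(2T)-z^k(2T)\|\le2Re^{-(1-\eta)\omega_kT}+CR\int_0^T\omega_ke^{-(1-\eta)\omega_ks}(s/T)^{\alpha/2}ds\le CR(\omega_kT)^{-\alpha/2}.$$

Moreover, $\sum_kw_k\omega_k^{-\alpha/2}\le C$, and $\|d(2T)\|^2\le2\|\chi d\|_2\|\frac d{dt}(\chi d)\|_2\le C\mathcal B$. This proves (c). ∎

*Proof of Theorem 2.* Lemma 3 applies on every window with $R=\Delta$. For $t\ge2$, let $T$ be the largest power of two not exceeding $\min\{t/2,2^K\}$. Part (c) with $t_0=t-2T$ gives the pointwise bound. Covering $[t,2t]$ by $\lceil t/T\rceil$ intervals $I$ and using (a) gives the mean-square bound. For $t<2$, use $\operatorname{res}\le\Delta$. Returning to the original time changes only the constants. The last claim holds because $X$ is compact and the residual is continuous with zero set $\mathcal A$. ∎

*Proof of Theorem 3.* Here $x=u$. The operator $\gamma F+\mathrm N_X$ is $1/(2\rho\kappa)$-strongly monotone. Hence $\|v-u^*\|\le2\rho\kappa\|y\|$, and so $\|x-u^*\|\le3\rho\kappa e$.

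Suppose that all states stay within $R$ of $u^*$ on $[t_0,\infty)$, and take $T=2^K$. For $\theta\in(0,1)$, part (a) provides a time in the last fraction $\theta$ of $I$ at which $e\le CR\theta^{-1/2}T^{-\alpha}$. By (b),

$$\|x(t_0+2T)-u^*\|\le CR\big(\theta^{\alpha/2}+\theta^{-1/2}\kappa2^{-\alpha K}\big).$$

Choose $\theta$ small, and then the constant in $K$ large, so that the right-hand side is at most $R/(4\rho)$. Shifting the window shows that this bound holds at all later times. Furthermore,

$$\tfrac d{dt}\|z^k-u^*\|\le(1-\eta)\omega_k\big(-\|z^k-u^*\|+\rho\|x-u^*\|\big),\qquad \omega_k\ge1/T.$$

So all states stay within $R/2$ of $u^*$ after time $t_0+CT$. Iterating from $R=\Delta$ proves the estimate, since $T\le C\kappa^{p_+}$.

For $\Omega=\mathbb R^m$, first run the dynamics on a large cube centered at $u^*$. By the halving property, the supremum of the state distances over all time equals their supremum over $[0,CT]$. Grönwall's inequality bounds the latter independently of the cube. For a large enough cube, the projection is therefore never active, and the estimate holds for the unconstrained dynamics. ∎

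## E Proof of Theorem 4

In this appendix, the constants in $O(\cdot)$ may depend on all fixed data, but not on $a$, $\nu$ or $\bar\omega$. Whatever $\phi$ does, $x$ and the $z^k$ remain in $X$, and $\|\dot x\|\le2\Delta$.

By Taylor expansion, the forcing term in (6) equals

$$\Phi_l(x)+\sum_jh_j(t)\cos\big(\bar\omega\psi_j(t)+c_j\big)+O(a).$$

The sum is finite and the $c_j$ are constants. Each $h_j$ has size and Lipschitz constant $O(1/a)$. Each phase $\psi_j$ has the form $f_l\tau_i$, or $f_l\tau_i+f_{l'}\tau_{i'}$, or $f_l\tau_i-f_{l'}\tau_{i'}$ with $l'\ne l$. By the frequency separation, $\dot\psi_j$ is bounded away from zero, and by assumption it is Lipschitz. Define

$$b(t)=\frac\nu{\bar\omega}\sum_j\frac{r_ih_j}{\dot\psi_j}\sin(\bar\omega\psi_j+c_j)=O\Big(\frac\nu{a\bar\omega}\Big).$$

Then $s=\phi_l-\Phi_l(x)-b$ satisfies

$$\dot s=-\nu r_is+\nu\,O\Big(a+\frac1\nu+\frac\nu{a\bar\omega}\Big).$$

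Hence $|\phi_l-\Phi_l(x)|=O(e^{-(1-\eta)\nu t}+\delta)$. Also $g(\tilde u)-g(u)=O(a)$. The states $(x,z^k)$ thus solve (4) up to a disturbance whose norm has integral $O((1+T)\delta)$ over any interval of length $T$.

Choose $T=C\varepsilon^{-2p_+}$ and the constant in the bound on $2^K$ so that, by Theorem 2, every solution of (4) has residual at most $\varepsilon\Delta/2$ after time $T$. For $t\ge T$, consider the solution of (4) that has the same clocks and the same state at time $t-T$. By Grönwall's inequality, the two solutions differ at time $t$ by $O((1+T)e^{CT}\delta)$, uniformly in $t$. The residual is Lipschitz, so the claim follows for small enough $\delta$. ∎
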